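# Zero Coverage Error without Bend-Back: Exact and Efficient Confidence Limits in System Reliability Assessment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower confidence limits for system reliability appear to trade accuracy against monotonicity. The bootstrap percentile limit never bends back, but its coverage error is of order $n^{-1/2}$. The double bootstrap of Gong, He and Li (2025) reaches order $n^{-1}$, but sometimes bends back. We show that no such trade-off exists, even if the coverage error is required to be zero. For every coherent system of log-location-scale components, we construct a randomized limit whose coverage equals the nominal level at every parameter value and every sample size $n\ge6$. For every data set, the limit does not increase with the mission time and does not decrease when the design is improved. It is also first-order equivalent to the maximum likelihood limit, and hence asymptotically optimal. The construction rests on two new tools: an exactly unbiased and efficient estimator of a component's reliability curve, and a martingale calibration that preserves monotonicity while adapting to the unknown variance.

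*Keywords:* System reliability assessment; Similar tests; Log-location-scale family; Bend-back; Unbiased estimation.

## 1 Introduction

System reliability assessment (SRA) asks for a lower confidence limit (LCL) on the reliability of a system when only its components have been tested. The component parameters enter as nuisance parameters, and most procedures handle them approximately. The delta method (Hong and Meeker, 2014) and the bootstrap percentile method have coverage error $O(n^{-1/2})$. Cornish–Fisher corrections (Winterbottom, 1980) and the double bootstrap percentile with transformed resamples (DBPT) of Gong, He and Li (2025) reduce it to $O(n^{-1})$.

An LCL can also *bend back*, that is, fall while the true reliability rises (Hong, Meeker and Escobar, 2008). The percentile limit never does so. DBPT occasionally does, and its authors regard this as a compromise made for accuracy. This suggests a question. **Is bend-back the price of accuracy? In particular, can an efficient limit have no coverage error at all and still never bend back?** We include a second form of bend-back in the question: on the same data, adding redundancy to a design should never lower its LCL.

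Existing finite-sample theory does not settle this. Buehler's (1957) construction, including the certified computation of Li (2026), guarantees only that coverage is *at least* nominal. Efficient limits with coverage *equal* to nominal are known in special cases, notably exponential series systems (Lentner and Buehler, 1963). Tests with constant size in the presence of nuisance parameters can be pathological (Linnik, 1968), and their existence is an algebraic matter even for multinomial data (McCormack, 2025). Nor can bend-back be repaired afterwards, because replacing an exact limit by its running minimum generally makes it conservative.

The closest work methodologically is on testing a bounded mean by betting (Waudby-Smith and Ramdas, 2024). Voráček and Orabona (2025) observe that a betting martingale ending at zero or at its target gives an exact level. Martinez-Taboada and Ramdas (2026) obtain the normal-theory width by tracking the conditional rejection probability of the Gaussian test, and we borrow this idea. A recent leave-one-out scheme (arXiv:2612.40567) has exact coverage and optimal width for a bounded mean.

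Two obstacles separate these results from SRA. They need bounded unbiased observations, and the natural ones, indicators of survival, lose the efficiency of the lifetime model. Their stakes also depend on an estimated variance, which changes with the mission time and the design and so can cause bend-back.

We answer the question in three steps.

1. We give an estimator of a component's reliability curve that is a proper survival function, exactly unbiased, and asymptotically equivalent to the maximum likelihood estimator (MLE). No sufficient statistic is needed, so the Weibull model is covered (Theorem 1).
2. We obtain an LCL with zero coverage error and no bend-back of either kind (Theorem 2).
3. We prove that this LCL loses nothing to first order (Theorem 3).

To our knowledge, even exactness and efficiency together were not previously known for general coherent systems of Weibull, log-normal or exponential components.

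Section 2 sets up the problem, Section 3 gives the method and the theorems, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 System Reliability Assessment

### 2.1 Systems and component lifetime models

There are $s$ independent components, and $n$ complete lifetimes are observed for each. The log-lifetimes of component $i$ are $\mu_i+\sigma_iZ_{ij}$, where the $Z_{ij}$ are independent with known distribution function $F_i$. The vector $\theta$ collects the unknown parameters. The component reliability is
$$r_i(t)=1-F_i\{x_i(t)\},\qquad x_i(t)=(\log t-\mu_i)/\sigma_i .$$

A *design* is a nonconstant, nondecreasing Boolean function of the component states. It need not use every component. We identify it with its reliability polynomial $\psi$, which is multilinear and satisfies $0\le\partial_i\psi\le1$ on $[0,1]^s$. The system reliability is $R_\psi(t)=\psi(r_1(t),\dots,r_s(t))$.

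We write $\psi\le\psi'$ if $\psi'$ works whenever $\psi$ does. We fix a list $\mathcal S$ of designs, which may contain one design or all of them, and a range of levels $\mathcal I=[\alpha_0,1-\alpha_0]$ with $0<\alpha_0<1/2$.

Each component has a location-scale equivariant estimator $(\hat\mu,\hat\sigma)$, with $\hat\sigma>0$ almost surely for samples of size at least two. In the exponential model $\sigma=\hat\sigma=1$, and only location equivariance is required.

**Condition 1.** Each $F=F_i$ has a continuous positive density $f$ with $(1+|x|)f(x)$ bounded. For a sample $Z_1,\dots,Z_m$ from $F$,
$$(\hat\mu,\hat\sigma-1)^{\top}=\frac1m\sum_{j=1}^m\chi(Z_j)+o_p(m^{-1/2}),\qquad E\min\{1,|\hat\mu|+|\hat\sigma-1|\}^4=O(m^{-2}),$$
where $E\chi(Z)=0$ and $E|\chi(Z)|^2<\infty$. The function $\ell_x(z)=f(x)\,(1,x)\chi(z)$ has variance $v(x)>0$ for every $x$.

**Lemma 1.** *Condition 1 holds in the Weibull, log-normal, log-logistic and exponential models, both for the MLE and for the moment estimator.*

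The function $\ell_x$ is the influence function of the plug-in estimator of $1-F(x)$. The plug-in estimator $\hat R_\psi(t)$ of system reliability therefore has asymptotic variance $\tau^2/n$, where
$$\tau^2=\tau_\psi^2(t)=\sum_{i=1}^s\{\partial_i\psi(r(t))\}^2\,v_i(x_i(t))>0 .$$

### 2.2 Three requirements on a confidence limit

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. We want an LCL $R_L$ with three properties.

- **Exactness:** $P_\theta\{R_\psi(t)\ge R_L\}=1-\alpha$ for all $\theta$, $t$ and $\psi$.
- **No bend-back:** $R_L$ is nonincreasing in $t$ and nondecreasing in $\psi$.
- **Efficiency:** $R_L=\hat R_\psi(t)-z_{1-\alpha}\tau/\sqrt n+o_p(n^{-1/2})$.

The percentile method has the last two. For the first two, one can assemble $n$ artificial systems from the tested units and apply the randomized binomial limit, but this replaces $\tau^2$ by $R(1-R)$.

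| Method | Coverage error | Bend-back | Asymptotic variance |
|---|---|---|---|
| Delta method | $O(n^{-1/2})$ | possible | $\tau^2$ |
| Bootstrap percentile | $O(n^{-1/2})$ | never | $\tau^2$ |
| DBPT | $O(n^{-1})$ | possible | $\tau^2$ |
| Assembled systems | $0$ | never | $R(1-R)$ |
| This paper | $0$ | never | $\tau^2$ |

## 3 An Exact and Efficient Limit without Bend-Back

Throughout, $[y]_b$ denotes $y$ clipped to the interval $[-b,b]$.

### 3.1 Unbiased estimation for the log-location-scale family

Consider one component and a block of $3m$ log-lifetimes. The empirical distribution is unbiased but inefficient. Its excess noise is visible in the standardized residuals, whose law does not depend on $(\mu,\sigma)$. This is the invariance behind the transformed resamples of Gong, He and Li (2025).

We use it to build a control variate whose mean is exactly zero. The control variate enters through a rejection step, so that the output remains a probability distribution. Rotating the folds is the usual cross-fitting device (Schick, 1986).

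**Algorithm 1 (unbiased reliability curve).** Split the block into folds $\mathcal X_1,\mathcal X_2,\mathcal X_3$ of size $m\ge2$, with empirical measures $\mathbb P_1,\mathbb P_2,\mathbb P_3$. Put $J=\lceil m^{1/10}\rceil$, $\epsilon=m^{-1/4}/2$ and $I_a=((a-1)/J,a/J]$ for $a=1,\dots,J$.

1. For any sample $\mathcal X$ of size $m$, let $u_{\mathcal X}(y)=F\{(y-\hat\mu)/\hat\sigma\}$ be the distribution function fitted to it, and define
$$d_a(\mathcal X)=\Big[\frac Jm\,\#\{y\in\mathcal X:u_{\mathcal X}(y)\in I_a\}-1\Big]_{\epsilon/2}.$$
2. Simulate $B\ge1$ samples $\mathcal X^{*b}$ of size $m$ from $F$, and set $\zeta_a=d_a(\mathcal X_2)-B^{-1}\sum_bd_a(\mathcal X^{*b})$.
3. Put $\zeta(y)=\zeta_a$ when $u_{\mathcal X_3}(y)\in I_a$, and $\pi(y)=1-\epsilon-\zeta(y)$.
4. Keep a point $y$ of $\mathcal X_1$ with probability $\pi(y)$, and otherwise replace it by a random point of $\mathcal X_3$. The resulting measure is
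$$Q(dy)=\pi(y)\,\mathbb P_1(dy)+(1-\mathbb P_1\pi)\,\mathbb P_3(dy).$$
5. Average $Q$ over the three cyclic rotations of the folds. Return the mass $\tilde r(t)$ that the average gives to $(\log t,\infty)$.

**Theorem 1.** *Assume Condition 1.*

*(a) For all $m\ge2$ and $B\ge1$, $\tilde r$ is the survival function of a distribution on the observed lifetimes, and $E_\theta\tilde r(t)=r(t)$ for all $t$ and $\theta$.*

*(b) Fix $t$ and put $x=(\log t-\mu)/\sigma$. As $m,B\to\infty$,*
$$E\Big\{\tilde r(t)-r(t)-\frac1{3m}\sum_{j=1}^{3m}\ell_x(Z_j)\Big\}^2=o(1/m).$$

### 3.2 Calibration by a bounded martingale

For $n\ge6$, set
$$m=\max\{2,\lfloor n^{1/3}\rfloor\},\qquad N=\lfloor n/(3m)\rfloor,\qquad N_0=\lfloor\sqrt m\rfloor,\qquad K=\log n .$$
Divide each component's data into $N$ blocks of size $3m$. Apply Algorithm 1 to each block, with independent simulations, and put
$$Y_k^\psi(t)=\psi\big(\tilde r_{1k}(t),\dots,\tilde r_{sk}(t)\big),\qquad k=1,\dots,N .$$
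These curves lie in $[0,1]$ and are independent across $k$. They are nonincreasing in $t$ and nondecreasing in $\psi$. By multilinearity and independence, $EY_k^\psi(t)=R_\psi(t)$.

To test a candidate reliability $\rho$, start from $p_0=\alpha$ and add predictable multiples of $Y_k-\rho$, staying inside $[0,1]$. If $\rho$ is the true reliability, the final value has mean $\alpha$ whatever the nuisance parameters are. Rejecting with that probability is therefore an exact test.

For efficiency we imitate the Gaussian case. If $S_u$ is a Brownian motion, the conditional rejection probability $p_u=\Phi\{(S_u-z_{1-\alpha})/\sqrt{1-u}\}$ satisfies
$$dp_u=\varphi(\Phi^{-1}(p_u))(1-u)^{-1/2}\,dS_u .$$
The stakes must therefore be divided by an estimate of $\tau_\psi(t)$, and this threatens monotonicity. We use three devices.

- The estimate of $\tau$ is indexed by $\rho$ instead of $t$, by reading it off the fitted reliability curve. The stakes then do not depend on $t$.
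- A short first stage freezes all candidates far from the true curve. It also makes the remaining values strictly decreasing in $\rho$, with a quantified margin.
- One stopping rule, common to all candidates, halts the recursion before that margin can be used up.

### 3.3 The exact limit

Put
$$\mathcal W=(\Phi(-K),\Phi(K)),\qquad g(p)=\{\varphi(\Phi^{-1}(p))-\varphi(K)\}_+,\qquad b_k=\min\Big\{\sqrt{\tfrac{3m}{N-k+1}},\ \tfrac1{16K^3}\Big\}.$$

**Algorithm 2 (exact LCL).** The recursion runs for all $(\psi,t,\rho,\alpha)\in\mathcal S\times(0,\infty)\times[0,1]\times\mathcal I$.

1. *First stage.* Set $p_0=\alpha$. For $k=1,\dots,N_0$, let
$$p_k=p_{k-1}+\tfrac12p_{k-1}(1-p_{k-1})\{Y^\psi_k(t)-\rho\}.\tag{1}$$
2. Call $(\psi,t,\rho)$ *active* if $p_{N_0}\in\mathcal W$ for some $\alpha\in\mathcal I$. Let $\mathcal C$ be the set of $\rho$ such that, for some $t$ and some distinct $\psi\le\psi'$ in $\mathcal S$, both $(\psi,t,\rho)$ and $(\psi',t,\rho)$ are active.
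3. Estimate $\theta$ from the first $N_0$ blocks. For $0<\rho<1$, let $\hat\tau_\psi(\rho)$ be the plug-in value of $\tau_\psi$ at the time when the fitted reliability of $\psi$ equals $\rho$. With $\operatorname{dist}(\rho,\emptyset)=\infty$, define
$$\lambda_\psi(\rho)=\inf_{0<\rho'<1}\big\{[\log\hat\tau_\psi(\rho')]_{\log K}+K|\rho-\rho'|\big\},\qquad \log c_\psi(\rho)=[\lambda_\psi(\rho)]_{K\operatorname{dist}(\rho,\mathcal C)}.$$
4. *Second stage.* For $k=N_0+1,\dots,N$, let
$$p_k=p_{k-1}+\frac{b_k}{c_\psi(\rho)}\,g(p_{k-1})\{Y^\psi_k(t)-\rho\}.\tag{2}$$
After making the update with block $k$, stop all recursions if $|Y_k^\psi(t)-\rho|>1/K$ for some active triple.
5. Let $p_*$ be the final value. Draw one independent uniform variable $U$ and return
$$R_{\rm EX}(\psi,t,\alpha)=\sup\{\rho\in[0,1]:p_*(\psi,t,\rho,\alpha)>U\},\qquad \sup\emptyset=0 .$$

Every curve here is a right-continuous step function of $t$ that jumps only at observed lifetimes. Only finitely many values of $t$ therefore need to be examined.

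**Theorem 2.** *Assume Condition 1, and let $n\ge6$ and $B\ge1$.*

*(a) For all data and all simulated values, $R_{\rm EX}$ lies in $[0,1]$, is nonincreasing in $t$, and is nondecreasing in $\psi$ and in $\alpha$.*

*(b) For all $\theta$, $\psi\in\mathcal S$, $t>0$ and $\alpha\in\mathcal I$,*
$$P_\theta\{R_\psi(t)\ge R_{\rm EX}(\psi,t,\alpha)\}=1-\alpha .$$

**Theorem 3.** *Assume Condition 1, and let $n,B\to\infty$. For all $\theta$, $\psi\in\mathcal S$, $t>0$ and $\alpha\in\mathcal I$,*
$$R_{\rm EX}(\psi,t,\alpha)=\hat R_\psi(t)-z_{1-\alpha}\,\tau_\psi(t)/\sqrt n+o_p(n^{-1/2}).$$

Thus the blocking, the simulation and the variable $U$ all disappear to first order. There are two further consequences.

**Corollary 1.** *(a) Let $t_\rho$ be the system life quantile defined by $R_\psi(t_\rho)=\rho\in(0,1)$. Then $\hat t_\rho=\sup\{t:R_{\rm EX}(\psi,t,\alpha)>\rho\}$, with $\sup\emptyset=0$, satisfies $P_\theta(t_\rho\ge\hat t_\rho)=1-\alpha$ for all $\theta$.*

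*(b) Use the MLE in the models of Lemma 1, and write $R=R_\psi(t)$. Every sequence of LCLs $R_L$ with coverage at least $1-\alpha$ for all parameter values satisfies, for each $y>0$,*
$$\limsup_nP_\theta(R_L>R-y\tau/\sqrt n)\le\Phi(y-z_{1-\alpha})=\lim_nP_\theta(R_{\rm EX}>R-y\tau/\sqrt n).$$

**Remark.** The dependence on the order of the data can be removed. Replace $p_*$ by its average over permutations of each component's sample and over the simulations. Averaging preserves its mean, its monotonicity and its continuity in $\rho$. It also preserves (8) below when $\hat R$ is symmetric in each sample, as it is for the estimators of Lemma 1. Both theorems then still hold, and $U$ is the only randomization left.

## 4 Conclusions

Bend-back is not the price of accuracy. One limit can be exact, efficient, and monotone in both the mission time and the design, for all coherent systems at once.

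This is a constructive existence result. Exactness and monotonicity hold in small samples, but the tuning constants were chosen to keep the proof of Theorem 3 short. With these constants the limit will be imprecise and noticeably random unless $n$ is very large. We report no simulations and do not claim that it is tighter than DBPT at the sample sizes usual in life testing. Efficiency is proved to first order at each fixed parameter value, and coverage refers to one mission time and one design at a time.

Theorem 2 uses only the independence of the blocks and Theorem 1(a), so the fold size may differ between components. Type II censored exponential data are covered by passing to normalized spacings. Censored Weibull data remain open, as does the second-order cost of exactness.

## Appendix: Proofs

We use two standard facts about the empirical distribution function $\mathbb F_m$ of a sample from a continuous $F$.

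- The DKW inequality: $P(\|\mathbb F_m-F\|_\infty>y)\le2e^{-2my^2}$ (Massart, 1990).
- Equicontinuity: if $\hat x_m\to x$ in probability, then $\sqrt m\{(\mathbb F_m-F)(\hat x_m)-(\mathbb F_m-F)(x)\}\to0$ in probability (van der Vaart, 1998, Lemma 19.24).

### Proof of Lemma 1

The conditions on $f$ are immediate. Asymptotic linearity, with a nonsingular covariance matrix for the estimated parameters, is classical and gives $v>0$. It remains to check the fourth-moment bound.

The moment estimator is $\hat\sigma=M/\kappa_2$ and $\hat\mu=\bar Z-\kappa_1\hat\sigma$. Here $\bar Z$ and $M^2$ are the sample mean and variance, and $\kappa_1$ and $\kappa_2^2$ are their population values. Since $|\hat\sigma-1|\le|\hat\sigma^2-1|$ and $F$ has eight moments, the bound follows from the fourth moments of sample means. In the exponential model, both estimators are the logarithm of a mean $\bar E$ of unit exponential variables, and $\min\{1,|\log\bar E|\}\le2|\bar E-1|$.

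For the MLE in the other three models, put $(a,b)=(1/\sigma,\mu/\sigma)$. The function $(\log f)''$ is continuous and negative, so the average log-likelihood $\log a+m^{-1}\sum_j\log f(aZ_j-b)$ is concave. On the disc of radius $1/2$ about $(1,0)$, its negative Hessian dominates a positive multiple of
$$m^{-1}\sum_j1\{|Z_j|\le1\}(Z_j,-1)^\top(Z_j,-1).$$
By Hoeffding's inequality, the negative Hessian is therefore at least $c$ times the identity, for a constant $c>0$, outside an event of exponentially small probability.

Let $S$ be the average score at $(1,0)$. Outside that event, if $|S|<c/4$, concavity places the maximizer within $2|S|/c$ of $(1,0)$. Hence $\min\{1,|\hat\mu|+|\hat\sigma-1|\}\le C|S|$ outside that event, whatever the size of $|S|$. Finally, $E|S|^4=O(m^{-2})$. ∎

### Proof of Theorem 1

(a) Since $|\zeta_a|\le\epsilon\le1/2$, we have $0\le1-2\epsilon\le\pi\le1$. Thus $Q$ is a probability measure, and
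$$\sup_A|Q(A)-\mathbb P_1(A)|\le2\epsilon.\tag{3}$$
By equivariance, $d_a(\mathcal X_2)$ and $d_a(\mathcal X^{*b})$ have the same law. So $\zeta_a$ has mean zero, and it is independent of $(\mathcal X_1,\mathcal X_3)$. Since $Q$ is affine in $(\zeta_1,\dots,\zeta_J)$,
$$E(Q\mid\mathcal X_1,\mathcal X_3)=(1-\epsilon)\mathbb P_1+\epsilon\mathbb P_3 .$$
The right side is unbiased for the true distribution.

(b) By equivariance take $\mu=0$ and $\sigma=1$. Let $P$ be the law with distribution function $F$. Put $u_0=F(x)$, $r=1-u_0$ and $h=1_{(x,\infty)}-r$, so that $Ph=0$. Write $\approx$ for equality up to a term whose $L^2$ norm is $o(m^{-1/2})$.

*Step 1: the residual process.* For a fold, define
$$\Delta=\sup_z|F(\hat\mu+\hat\sigma z)-F(z)|,\qquad \mathbb G(u)=\sqrt m\,\{\mathbb F_m(\hat\mu+\hat\sigma F^{-1}(u))-u\},$$
with $\mathbb G(0)=\mathbb G(1)=0$. The mean value theorem and the bound on $(1+|z|)f(z)$ give $\Delta\le C\min\{1,|\hat\mu|+|\hat\sigma-1|\}$. Condition 1 and the DKW inequality then show that $\sqrt m\Delta$ and $\|\mathbb G\|_\infty$ are bounded in $L^4$.

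Let $u_m\to u_0$ be deterministic, and let $\mathbb P$ be the empirical measure of the fold. Equicontinuity and Condition 1 give Durbin's (1973) expansion
$$\mathbb G(u_m)=\sqrt m\,\mathbb P(\ell_x-h)+o_p(1).$$
The squares of both displayed terms are uniformly integrable, so the remainder tends to zero in $L^2$. Let $\bar{\mathbb G}$ interpolate $\mathbb G$ linearly between the points $a/J$. Since $J\to\infty$,
$$m^{-1/2}\,\bar{\mathbb G}(u_0)\approx\mathbb P(\ell_x-h).\tag{4}$$

*Step 2: decomposition.* Because $Ph=0$,
$$Qh=\mathbb P_1h-P(\zeta h)+(\mathbb P_1-P)\{(\pi-1)h\}+(1-\mathbb P_1\pi)\mathbb P_3h .$$
The function $\pi$ is independent of $\mathcal X_1$, and $|\pi-1|\le2\epsilon$. Each of the last two terms therefore has $L^2$ norm at most $2\epsilon/\sqrt m$. Hence $Qh\approx\mathbb P_1h-P(\zeta h)$.

*Step 3: the control variate.* The cell $\{y:u_{\mathcal X_3}(y)\in I_a\}$ differs from $F^{-1}(I_a)$ by a set of $P$-measure at most $2\Delta$, with $\Delta$ computed from $\mathcal X_3$. Replacing all the cells changes $P(\zeta h)$ by at most $2J\epsilon\Delta$. This is negligible because $J\epsilon\to0$. Thus
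$$P(\zeta h)\approx\sum_a\omega_a\zeta_a,\qquad \omega_a=\int_{I_a}(1\{u>u_0\}-r)\,du,\qquad \sum_a|\omega_a|\le1 .$$

Before clipping, $d_a$ equals $d_a^\circ=Jm^{-1/2}\{\mathbb G(a/J)-\mathbb G((a-1)/J)\}$. Clipping changes it by at most
$$2(d_a^\circ)^2/\epsilon\le8J^2\|\mathbb G\|_\infty^2/(m\epsilon),$$
which has $L^2$ norm $O(m^{-11/20})$. Moreover,
$$\sum_a\omega_ad_a^\circ=m^{-1/2}\int(1\{u>u_0\}-r)\,d\bar{\mathbb G}(u)=-m^{-1/2}\,\bar{\mathbb G}(u_0).$$

By (4), $\sum_a\omega_ad_a(\mathcal X_2)\approx\mathbb P_2(h-\ell_x)$. The same expansion holds for each simulated sample. The average over these samples therefore has mean $o(m^{-1/2})$ and variance $O(1/(mB))$, and is negligible. Consequently,
$$Qh\approx\mathbb P_1h-\mathbb P_2h+\mathbb P_2\ell_x .$$
Averaging over the cyclic rotations cancels the terms in $h$ and proves (b). ∎

### Proof of Theorem 2

Both recursions are covered by the following lemma.

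**Lemma 2.** *Let $g_0$ be Lipschitz on $[0,1]$. Suppose it is positive, concave and differentiable on an open interval $\mathcal W_0\subset(0,1)$, with derivative $\dot g_0$, and zero elsewhere. Let $a>0$ satisfy $a\operatorname{Lip}(g_0)\le1/2$, let $|D|\le1$, and put $p^+=p+a\,g_0(p)D$.*

*(i) The value $p^+$ is strictly increasing in $p$ and nondecreasing in $D$. The map $p\mapsto p^+$ fixes every point outside $\mathcal W_0$ and sends $\mathcal W_0$ into itself.*

*(ii) Let $p$ and $a$ depend on $\rho$, and let $D=Y-\rho$ with $Y$ constant. At a point where $p$ and $a$ are differentiable and $p\in\mathcal W_0$, put*
$$H=-\frac{\partial_\rho p}{g_0(p)},\qquad H^+=-\frac{\partial_\rho p^+}{g_0(p^+)},\qquad \kappa=1+a\,\dot g_0(p)D\in[\tfrac12,\tfrac32].$$
*Then $H^+\ge H+(a-D\,\partial_\rho a)/\kappa$ whenever the right side is nonnegative.*

*Proof.* All difference quotients of $p\mapsto p^+$ are at least $1/2$, and the endpoints of $\mathcal W_0$ are fixed. This gives (i). For (ii), differentiation yields
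$$-\partial_\rho p^+=g_0(p)\,\kappa\,\{H+(a-D\,\partial_\rho a)/\kappa\}.$$
Concavity gives $0<g_0(p^+)\le g_0(p)+\dot g_0(p)(p^+-p)=g_0(p)\kappa$, and the claim follows. ∎

Recursion (1) has $g_0(p)=p(1-p)$ and $a=1/2$. In (2), $\dot g=-\Phi^{-1}$ on $\mathcal W$, so $g$ is concave there and $K$-Lipschitz on $[0,1]$. By construction, $\log c_\psi$ is $K$-Lipschitz, $1/K\le c_\psi\le K$, and $c_\psi=1$ on $\mathcal C$. Hence $a=b_k/c_\psi(\rho)$ satisfies
$$a\le\frac1{16K^2},\qquad |\partial_\rho a|\le Ka\quad\text{almost everywhere}.\tag{5}$$
Since $K>1$, Lemma 2 applies to both stages. In particular, $p_*\in[0,1]$. Now fix the data and the simulations. The stopping block is then the same for all $(\psi,t,\rho,\alpha)$.

*Monotonicity in $t$ and $\alpha$.* The coefficient $a$ depends on neither variable. By Lemma 2(i) and induction, $p_*$ is nonincreasing in $t$ and nondecreasing in $\alpha$.

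*Monotonicity in $\psi$.* Take distinct $\psi\le\psi'$ and fix $(t,\rho,\alpha)$. The first stage preserves the order of the two values.

If $\rho\in\mathcal C$, both designs use the same coefficients in (2), so the second stage preserves the order too. If $\rho\notin\mathcal C$, at least one of the two values lies outside $\mathcal W$ after the first stage and never moves. The other either never moves or stays in the interval $\mathcal W$. Again the order is preserved.

*Monotonicity in $\rho$.* Fix $(\psi,t,\alpha)$. Every $p_k$ is Lipschitz in $\rho$. In the first stage, $H$ starts at zero and increases by at least $1/3$ at each step, by Lemma 2(ii). As $N_0\ge1$,
$$-\partial_\rho p_{N_0}\ge p_{N_0}(1-p_{N_0})/3>0 .$$
So $\{\rho:p_{N_0}\in\mathcal W\}$ is an interval, and outside it $p_*=p_{N_0}$ is decreasing.

Inside this interval we use $g(p)\le K\min(p,1-p)\le2Kp(1-p)$. It shows that the second stage starts with $H\ge1/(6K)$, where $H$ is now defined with $g_0=g$.

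These triples are active, so every second-stage block used, except possibly the last, has $|D|\le1/K$. For such a block, (5) gives $a-D\,\partial_\rho a\ge0$, and $H$ does not decrease. For the last block, (5) gives
$$(a-D\,\partial_\rho a)/\kappa\ge-2Ka\ge-1/(8K).$$
The final value of $H$ is thus at least $1/(6K)-1/(8K)>0$, for almost every $\rho$ in the interval. Being Lipschitz, $p_*$ is nonincreasing on all of $[0,1]$.

Part (a) now follows from the definition of $R_{\rm EX}$. Continuity and monotonicity in $\rho$ also give
$$R_{\rm EX}>\rho\iff p_*(\rho)>U\qquad(0\le\rho<1).\tag{6}$$

*Exactness.* Let $\mathcal F_k$ be generated by the first $k$ blocks and their simulations. The multiplier of $Y_k^\psi(t)-\rho$, taken to be zero after stopping, is bounded and $\mathcal F_{k-1}$-measurable. At $\rho=R_\psi(t)\in(0,1)$ we have $E\{Y_k^\psi(t)-\rho\mid\mathcal F_{k-1}\}=0$. Hence $Ep_*=\alpha$, and (6) gives $P\{R_{\rm EX}>R_\psi(t)\}=\alpha$. ∎

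### Proof of Theorem 3

Fix $\theta,\psi,t,\alpha$, and abbreviate $R=R_\psi(t)$, $Y_k=Y_k^\psi(t)$ and $z=z_{1-\alpha}$. Let $W=\sqrt n(\hat R_\psi(t)-R)/\tau$.

Expand the multilinear function $\psi$ about $r(t)$. By independence, its terms of degree two or more in the variables $\tilde r_{ik}-r_i$ have $L^2$ norm $O(1/m)$. By Theorem 1, $Y_k-R$ is therefore the block average of $\sum_i\partial_i\psi(r(t))\,\ell_{i,x_i(t)}(Z_{ij})$ plus a remainder. The remainders are independent across blocks, with mean zero and variance $o(1/m)$. Since $3mN/n\to1$,
$$\operatorname{var}Y_k=\frac{\tau^2+o(1)}{3m},\qquad \frac{\sqrt n}{\tau N}\sum_{k=1}^N(Y_k-R)=W+o_p(1).\tag{7}$$

Fix $y\in\mathbb R$ and put $\rho_n=R+y\tau/\sqrt n$. We shall prove that
$$E\big|p_*(\rho_n)-1\{W-z>y\}\big|\to0.\tag{8}$$
By (6), the events $\{\sqrt n(R_{\rm EX}-R)/\tau>y\}$ and $\{W-z>y\}$ then differ with probability tending to zero. As $W$ is tight, applying this on finite grids of values of $y$ proves the theorem.

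*Step 1: the recursion does not stop early.* Let $E_n$ be the event that $|Y_k^{\psi'}(t')-R_{\psi'}(t')|\le1/(4K)$ for all $k$, $\psi'$ and $t'$. Use $0\le\partial_i\psi'\le1$, inequality (3), and the DKW inequality for each of the $3sN$ folds. Once $2\epsilon\le1/(8sK)$, they give
$$P(E_n^c)\le6sN\exp\{-2m/(8sK)^2\}\to0 .$$

For $D\ge0$, one step of (1) multiplies the odds $p/(1-p)$ by
$$\frac{1+(1-p)D/2}{1-pD/2}\ge1+D/2,$$
and the symmetric statement holds for $D\le0$.

Suppose $E_n$ holds and $|R_{\psi'}(t')-\rho|\ge1/(2K)$. Then all the differences $Y^{\psi'}_k(t')-\rho$ have the same sign and size at least $1/(4K)$. The first stage therefore moves the log-odds by at least $N_0/(16K)$. The endpoints of $\mathcal W$ have log-odds $O(K^2)$, and $N_0/K^3\to\infty$. So, for large $n$, on $E_n$,
$$(\psi',t',\rho)\text{ active}\ \Longrightarrow\ |R_{\psi'}(t')-\rho|<1/(2K).\tag{9}$$
In particular, the stopping rule is never triggered on $E_n$. From now on, $p_k$ denotes the recursion at $\rho_n$ with the stopping rule removed. It suffices to prove (8) for $p_N$.

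*Step 2: the scale is consistent.* Choose $\delta>0$ with $R\in(2\delta,1-2\delta)$. The times at which some design has reliability in $[\delta/2,1-\delta/2]$ form a compact subset of $(0,\infty)$. For distinct $\psi'\le\psi''$, the difference $R_{\psi''}-R_{\psi'}$ is continuous and positive, and hence bounded away from zero on that set.

By (9), $\mathcal C\cap[\delta,1-\delta]$ is empty on $E_n$ for large $n$. Then $K\operatorname{dist}(\rho_n,\mathcal C)\ge K\delta>\log K$, so $\log c_\psi(\rho_n)=\lambda_\psi(\rho_n)$.

Only points with $|\rho'-\rho_n|\le2K^{-1}\log K$ matter in the infimum defining $\lambda_\psi(\rho_n)$. The first-stage estimate of $\theta$ is consistent. Also, $\hat\tau_\psi(\rho')$ is jointly continuous in that estimate and $\rho'$, because the fitted reliability is continuous and strictly decreasing in time. Therefore $c:=c_\psi(\rho_n)\to\tau$ in probability.

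*Step 3: the recursion tracks the Gaussian test.* Put
$$\xi_k=\frac{\sqrt{3m}\,(Y_k-\rho_n)}{\tau\sqrt N},\qquad S_k=\xi_1+\dots+\xi_k .$$
The $\xi_k$ are independent and identically distributed, and by (7)
$$E\xi_k=\frac{-y+o(1)}N,\qquad E\xi_k^2=\frac{1+o(1)}N,\qquad |\xi_k|\le\frac{\sqrt{3m/N}}{\tau}\to0.\tag{10}$$
Moreover, $S_N=W-y+o_p(1)$ and $S_{N_0}=o_p(1)$. The maximum $\max_k|S_k|$ is tight by Kolmogorov's inequality. The first stage is negligible, since
$$E|p_{N_0}-\alpha|\le(N_0\operatorname{var}Y_1)^{1/2}+N_0|\rho_n-R|\to0 .$$

Fix $\eta\in(0,1)$ and $M>|z|+1$. Put
$$k_\eta=\lfloor(1-\eta)N\rfloor,\qquad w_k=\sqrt{1-k/N},\qquad V_k=w_k\Phi^{-1}(p_k).$$
We may restrict attention to an $\mathcal F_{N_0}$-measurable event, of probability tending to one, on which $|\tau/c-1|$ and $|V_{N_0}+z|$ are bounded by a deterministic null sequence.

For $N_0\le k<k_\eta$ and large $n$, the cap in $b_{k+1}$ is inactive, because $\sqrt{m/N}=O(n^{-1/6})$. So (2) reads
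$$p_{k+1}-p_k=\varphi(\Phi^{-1}(p_k))\,\frac{\gamma_k\xi_{k+1}}{w_k},\qquad \gamma_k=\frac\tau c\cdot\frac{g(p_k)}{\varphi(\Phi^{-1}(p_k))}.$$
While $|V_k|\le M$, the value $p_k$ lies in a fixed compact subset of $(0,1)$, and $\gamma_k\to1$ uniformly. Taylor's formula for $\Phi^{-1}$, together with $w_{k+1}=w_k-1/(2Nw_k)+O(N^{-2})$, gives
$$V_{k+1}-V_k-\xi_{k+1}=(\gamma_k-1)\xi_{k+1}+\frac{V_k}{2w_k^2}\Big(\gamma_k^2\xi_{k+1}^2-\frac1N\Big)+O\Big(|\xi_{k+1}|^3+\frac{|\xi_{k+1}|}N+\frac1{N^2}\Big).$$
By (10), each of the first two terms on the right has conditional mean and conditional variance $o(1/N)$, uniformly in $k$. The last term has expectation $o(1/N)$.

Let $\nu$ be the first $k\ge N_0$ with $|V_k|>M$. Summing and applying Doob's inequality gives
$$\max_{N_0\le k\le\min(\nu,k_\eta)}|V_k-(S_k-z)|\to0\quad\text{in probability}.$$
It follows that $P(\nu\le k_\eta)\le P(\max_k|S_k-z|>M-1)+o(1)$, which is arbitrarily small for large $M$. Hence
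$$p_{k_\eta}=\Phi\{(S_{k_\eta}-z)/\sqrt\eta\}+o_p(1).\tag{11}$$

*Step 4: the last blocks do not change the decision.* We have $g\le\varphi(0)<1/2$ and $\sum_{k>k_\eta}b_k\le2\sqrt{\eta n+3m}$. Therefore
$$|E(p_N\mid\mathcal F_{k_\eta})-p_{k_\eta}|\le\frac{\varphi(0)}{c}\,|\rho_n-R|\sum_{k>k_\eta}b_k\le|y|\sqrt\eta+o_p(1).$$
Let $I=1\{S_{k_\eta}>z\}$. Since $0\le p_N\le1$,
$$E(|p_N-I|\mid\mathcal F_{k_\eta})=|E(p_N\mid\mathcal F_{k_\eta})-I| .$$

By (10) and Lindeberg's theorem, $(S_{k_\eta},S_N)$ converges in law to $(G_{1-\eta},G_1)$, where $G$ is a Brownian motion with drift $-y$. Combining this with (11) and bounded convergence,
$$\limsup_nE\big|p_N-1\{W-z>y\}\big|\le E\,\Phi\Big(-\frac{|G_{1-\eta}-z|}{\sqrt\eta}\Big)+|y|\sqrt\eta+P\{(G_{1-\eta}-z)(G_1-z)\le0\}.$$
The right side tends to zero as $\eta\to0$. This proves (8). ∎

### Proof of Corollary 1

(a) The limit $R_{\rm EX}$ is a nonincreasing, right-continuous step function of $t$. Hence $\hat t_\rho>t_\rho$ if and only if $R_{\rm EX}(\psi,t_\rho,\alpha)>\rho=R_\psi(t_\rho)$. By Theorem 2, this event has probability $\alpha$.

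(b) The equality follows from Theorem 3. For the inequality, let $\mathcal J$ be the Fisher information in one lifetime from each component, so that $\tau^2=\nabla R^\top\mathcal J^{-1}\nabla R$. Take $y'>y$ and put
$$\theta_n=\theta-y'\mathcal J^{-1}\nabla R/(\tau\sqrt n).$$
For large $n$, the reliability at $\theta_n$ is less than $R-y\tau/\sqrt n$. The event $\{R_L>R-y\tau/\sqrt n\}$ therefore has probability at most $\alpha$ under $\theta_n$.

These models are locally asymptotically normal. Under $\theta$, the log-likelihood ratio of $\theta_n$ to $\theta$ converges in law to $N(-y'^2/2,\,y'^2)$. By the Neyman–Pearson lemma, the probability of the event under $\theta$ is at most $\Phi(y'-z_{1-\alpha})+o(1)$. Letting $y'\downarrow y$ completes the proof. ∎
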